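# The Optimal Delay of a Collision Channel Near Full Load

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $M$ agents that queue randomly arriving packets and share one slotted collision channel at total load $1-\varepsilon$. The agents can coordinate only through channel feedback. A central scheduler keeps the mean backlog at $B_0=\Theta(1/\varepsilon)$, whereas the best distributed guarantee known to us is $O(M/\varepsilon)$. We determine the optimum. For every $M\ge2$ and every $\varepsilon$ below an absolute constant, the least achievable backlog, in the worst case over arrival rates, is
$$B_0+\Theta\Big(M^2\log\Big(1+\frac1{M\sqrt\varepsilon}\Big)\Big).$$
In particular, the optimal backlog has order $1/\varepsilon+M/\sqrt\varepsilon$. The upper bound is attained by a deterministic, collision-free protocol that adapts threshold-triggered communication from multi-agent bandits. The lower bound holds for all protocols, even with shared randomness and known rates. Finally, we extend the protocol to unknown rates and unknown load, with the same guarantees.

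## 1 Introduction

The slotted collision channel is a basic model of a shared medium. Packets arrive at $M$ agents, and a slot delivers a packet only if exactly one agent transmits. When $M$ is finite, any load $1-\varepsilon<1$ can be sustained. The remaining question is how long the queues must be. By Little's law, this is also the question of how long packets must wait.

Near full load, information is expensive. No agent sees the other queues, and only an $\varepsilon$ fraction of the slots may be lost to silence or collision. Time division (TDMA) collects no information, so each of the $M$ queues grows to order $1/\varepsilon$. Exhaustive polling loses a slot at every handover and also has backlog of order $M/\varepsilon$. The CIMA protocol (Ouyang and Teneketzis 2016), designed for low delay in this model, guarantees the same order. To our knowledge, it has remained open whether the product of $M$ and $1/\varepsilon$ is necessary.

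We show that it is not, using the idea behind the bandit algorithm SynCD (Zhou, Wang, Yang and Gao 2025). There, agents follow a collision-free schedule computed from shared estimates. They refresh an estimate only when its accuracy scale has changed by a constant factor, so each refresh needs only a few sacrificed slots. We apply this principle to queue lengths. A queue of size $x$ can be predicted within a constant factor for about $x^2$ arrivals. Hence $x\approx\varepsilon^{-1/2}$ already fits the budget of lost slots.

**Table 1.** Mean total backlog at load $1-\varepsilon$ with equal arrival rates.

| Protocol | Backlog | Excess over $B_0$ for fixed $M$ |
|---|---|---|
| TDMA, exhaustive polling | $\Theta(M/\varepsilon)$ | $\Theta(1/\varepsilon)$ |
| CIMA | $O(M/\varepsilon)$ | $O(1/\varepsilon)$ |
| `SEMA` (Theorems 1 and 3) | $O(1/\varepsilon+M/\sqrt\varepsilon)$ | $O(\log(1/\varepsilon))$ |
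| Every protocol (Theorem 2) | $\Omega(1/\varepsilon+M/\sqrt\varepsilon)$ | $\Omega(\log(1/\varepsilon))$ |

Our contributions are the following.

**(i)** We propose Shared-Estimate Multiple Access (`SEMA`). Its backlog is $(1+o(1))B_0$ whenever $M\sqrt\varepsilon\to0$.

**(ii)** We prove a lower bound that matches its excess over $B_0$ up to an absolute constant, uniformly in $M$ and $\varepsilon$. For unequal rates $\lambda_m$, we identify the governing quantity as $(\sum_m\lambda_m^{1/3})^3$.

**(iii)** We remove the need to know the rates or the load.

## 2 Related Work

With an unbounded population, tree algorithms sustain a constant load (Capetanakis 1979), but no protocol exceeds about $0.568$ (Tsybakov and Likhanov 1987). At loads below $1/e$, constant expected delay is achievable (Goldberg et al. 2000). With finitely many agents, superlinear polynomial backoff is stable at every load below one (Håstad, Leighton and Rogoff 1996). The delays of TDMA and polling are classical (Bertsekas and Gallager 1992).

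The closest protocol to ours is CIMA. It maintains commonly known upper bounds on the queues and schedules the largest. We also schedule from common information, but use predictions that their owners correct when necessary. Other work supplies extra means of coordination, such as control bits in packets (Chlebus, Kowalski and Rokicki 2009), queue-status bits (Mohan, Gopalan and Kumar 2020), or bids (Freund, Lykouris and Weng 2022).

Gallager (1976) initiated the study of protocol overhead versus delay, for a concentrator that sees all arrivals. As we recall it, that paper already indicates that overhead can fall roughly as the inverse square of the delay, while its lower bound decays exponentially. Inverse-square message rates also occur in event-triggered sampling (Åström and Bernhardsson 2002) and load balancing (Mendelson and Xu 2022). These models have explicit messages.

In multi-player bandits, Boursier and Perchet (2019) used collisions as signals. SynCD combines this device with the trigger of Yang et al. (2023) and the differential messages of Shi et al. (2021). Our proofs also use two classical ideas: the queue decomposition of Fuhrmann and Cooper (1985), and a genie that names two participants in each collision, in the spirit of Molle (1982).

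## 3 Model

There are $M\ge2$ agents with known indices and a common clock $t=0,1,\dots$. At the end of slot $t$, agent $m$ receives $A_m(t)\sim\mathrm{Bernoulli}(\lambda_m)$ packets, independently over agents and slots. We assume
$$0<\lambda_m\le\tfrac12,\qquad \rho:=\sum_m\lambda_m=1-\varepsilon,\qquad 0<\varepsilon\le\tfrac12 .$$
Let $Q_m(t)$ be the queue of agent $m$ at the start of slot $t$, with $Q_m(0)=0$.

A packet departs if exactly one agent transmits and its queue is nonempty. Otherwise the slot is *wasted*, and $U(t)$ is the indicator of this event. With $W=\sum_mQ_m$ and $A=\sum_mA_m$,
$$W(t+1)=W(t)-1+U(t)+A(t).\tag{1}$$

After each slot, all agents learn whether there were zero, one, or several transmitters. They also learn the identity of a lone transmitter. Packets carry no control information.

A *protocol* chooses each agent's action from its own arrivals, the past feedback, and private or shared randomness. It may depend on $\lambda$, and an empty agent may transmit in order to signal. Let $\mathcal F_t$ be generated by all random seeds and all arrivals before slot $t$.

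Write $\langle X\rangle=\limsup_T\frac1T\sum_{t<T}\mathbb EX(t)$. The objective is the mean backlog $B=\langle W\rangle$. Define
$$v=\sum_m\lambda_m(1-\lambda_m),\qquad B_0=\frac{v+\varepsilon\rho}{2\varepsilon},\qquad \Gamma=\Big(\sum_m\lambda_m^{1/3}\Big)^3 .$$
Then $\frac1{8\varepsilon}\le B_0\le\frac1{2\varepsilon}$ and $\rho\le\Gamma\le\rho M^2$. Equal rates give $\Gamma=\rho M^2$. A central scheduler can ensure $WU=0$, so Lemma 4 below shows that $B_0$ is the centralized optimum. Throughout, $c$ and $C$ are positive absolute constants that may change from line to line.

## 4 Algorithms

`SEMA` gives every slot a commonly known *owner*, and only the owner may transmit. It uses only busy/idle feedback, and empty agents stay silent.

**Algorithm 1: `SEMA`**

1. Set $a_m=\lambda_m^{1/3}/\sum_j\lambda_j^{1/3}$ and $q_m=0$ for all $m$.
2. In each slot, do (a) or (b), and then (c).
   - **(a) No flush is in progress.** The owner is $i=\arg\max_m q_m/a_m$, with ties broken by index. It transmits if and only if $1\le Q_i\le1+3(q_i-1)^+$. If the slot is busy, set $q_i\leftarrow(q_i-1)^+$. If it is idle, a *flush* of $i$ opens.
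   - **(b) A flush of $i$ is in progress.** The owner is $i$. It transmits if and only if $Q_i\ge1$. If the slot is idle, the flush closes and $q_i\leftarrow0$.
   - **(c)** Set $q_m\leftarrow q_m+\lambda_m$ for all $m$.

### 4.1 Estimate-Based Scheduling Policy

Every agent can compute the vector $q$, which predicts the queues. Handovers that follow from $q$ therefore cost nothing. The scheduler steers the predictions toward the proportions $a_m$. These proportions minimize $\sum_m\lambda_m/a_m^2$, which governs how often predictions fail. The minimum value is $\Gamma$.

### 4.2 Triggered Communication Protocol

An owner stays silent when its queue is empty or exceeds the prediction by a constant factor. It then empties its queue and marks the end with a second silent slot. The prediction is now exact again. Each correction thus wastes two slots, however large the error was.

### 4.3 Theoretical Analysis

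**Theorem 1.** *For all arrival rates, `SEMA` satisfies:*

*(i) $B\le B_0+11\sqrt{\Gamma/\varepsilon}$;*

*(ii) $B\le B_0+CM^2\log\big(1+\frac1{M\sqrt\varepsilon}\big)$.*

**Proof Sketch of Theorem 1.** The excess $B-B_0$ is at most the mean backlog seen in a wasted slot. When a flush opens, the expected backlog is at most a constant times the owner's normalized prediction error. The sum of squared normalized errors grows by at most $\Gamma$ per slot in expectation, and each flush removes one term. Cauchy–Schwarz gives (i). Applying the argument at each scale of the backlog gives (ii).

**Theorem 2.** *Every protocol satisfies:*

*(i) $B\ge\max\big\{B_0,\ \frac1{60}\sqrt{\Gamma/\varepsilon}-\frac M4\big\}$, for all arrival rates;*

*(ii) $B\ge B_0+cM^2\log\big(1+\frac1{M\sqrt\varepsilon}\big)$, if the rates are equal and $\varepsilon\le\varepsilon_0$, where $\varepsilon_0>0$ is an absolute constant.*

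**Proof Sketch of Theorem 2.** Call an action a surprise if an observer of the channel considered it the less likely one. On average, each wasted slot pays for at most six observed surprises. An agent that causes no surprise is served independently of its recent arrivals, so its queue spreads like a random walk. Short queues therefore require frequent waste.

**Remark.** At equal rates, backlog $O(B_0)$ is achievable exactly when $M=O(\varepsilon^{-1/2})$. For unequal rates, parts (i) of the two theorems show that the optimum is $\Theta(1/\varepsilon+\sqrt{\Gamma/\varepsilon})$ whenever $M\le\max\{1/\varepsilon,\sqrt{\Gamma/\varepsilon}/30\}$. Section 7 contains the complete proofs.

## 5 Extending to Unknown Arrival Rates

### 5.1 Setup

Each agent now knows only $M$ and its own index. Since every slot has a known owner, all agents can count each agent's departures. When a queue is known to be empty, this count equals its number of arrivals.

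### 5.2 Algorithm

Slot $0$ is idle. Epoch $k\ge0$ consists of the slots in $[2^k,2^{k+1})$. Any unfinished activity is abandoned when an epoch ends.

Each epoch starts with a *census*. Agents $1,\dots,M$ in turn transmit until empty, and each ends its turn with one idle slot. Suppose that agent $m$'s turn ends in slot $\tau$, after $d$ departures of $m$ since time $0$. All agents set
$$\hat\lambda_m=\max\{2^{-k},\ d/\tau-2^{-k/3}\},\qquad q_m\leftarrow0 .$$
From slot $\tau$ on, they apply step (c) to $q_m$ with $\hat\lambda_m$. After the census, they run step 2 of Algorithm 1 with $\hat\lambda$ and the corresponding weights $\hat a$.

### 5.3 Theorem

**Theorem 3.** *This protocol satisfies both bounds of Theorem 1.*

## 6 Conclusion

We determined the worst-case excess backlog of a distributed collision channel near full load, up to absolute constants. Predicting queues and correcting the predictions only after a constant-factor error improves $M/\varepsilon$ to $1/\varepsilon+M/\sqrt\varepsilon$, and no protocol achieves a smaller order. The results concern long-run averages with indexed, synchronized agents. We have not optimized the constants, and the one in Theorem 2(ii) is very small. Sharp constants and changing populations remain open.

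## 7 Supplementary Materials

### 7.1 Backlog and wasted slots

Let $Y_T=\sum_{t<T}\mathbb EW(t)+\mathbb EW(T)^2/(2\varepsilon)$. A *limit law* is a weak limit point, as $T\to\infty$, of the law of $(W(t),U(t))$ with $t$ uniform on $\{0,\dots,T-1\}$. These laws are tight when $B<\infty$.

**Lemma 4.** *The following hold for any protocol or central scheduler.*

*(a) We have*
$$Y_T\le B_0T+\sqrt{Y_T/(2\varepsilon)}+\frac1\varepsilon\sum_{t<T}\mathbb E[W(t)U(t)].\tag{2}$$
*Consequently, $B\le B_0+\langle WU\rangle/\varepsilon$.*

*(b) Suppose $B<\infty$. In any limit law, put $\Pi=\mathbb E[WU]/\varepsilon$. Then $\mathbb EU=\varepsilon$ and $B\ge\mathbb EW=B_0+\Pi$. Moreover,*
$$\mathbb P(W\le x)\le44\varepsilon x\qquad(x\ge1),\tag{3}$$
$$\mathbb E\min\{1/b,1/W\}\ge\frac{\varepsilon}{4e}\log\frac1{\varepsilon b}\qquad(b\ge\max\{1,\Pi\}).\tag{4}$$

*Proof.* (a) By (1), the conditional drift of $W^2$ is
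$$-2\varepsilon W+2WU+v+\varepsilon^2+(1-2\varepsilon)U .$$
Also, $\sum_{t<T}\mathbb EU(t)=\varepsilon T+\mathbb EW(T)$. Sum the drift and use $\mathbb EW(T)\le\sqrt{2\varepsilon Y_T}$ to get (2). If $\langle WU\rangle<\infty$, then (2) gives $Y_T=O(T)$, so its square-root term is $o(T)$.

(b) Let $\alpha(s)=\mathbb Ee^{-sA}$ and $g(s)=e^s\alpha(s)-1$. By (1),
$$\mathbb Ee^{-sW(t+1)}=\alpha(s)\,\mathbb E\big[e^{-sW(t)}\big(e^s-(e^s-1)U(t)\big)\big].$$
Averaging over time gives, in the limit law,
$$g(s)\,\mathbb Ee^{-sW}=\alpha(s)(e^s-1)\,\mathbb E[Ue^{-sW}].$$
Since $g(s)=\varepsilon s+(v+\varepsilon^2)s^2/2+O(s^3)$, letting $s\downarrow0$ yields $\mathbb EU=\varepsilon$. Thus
$$\mathbb Ee^{-sW}=\varphi_0(s)\,\mathbb E[e^{-sW}\mid U=1],\qquad \varphi_0(s)=\frac{\varepsilon\alpha(s)(e^s-1)}{g(s)}=1-B_0s+O(s^2).$$
Fatou's lemma gives $\mathbb EW\le B$. Differentiating at $0$ gives $\mathbb EW=B_0+\Pi$.

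Now let $0<s\le1$. Then $s/2\le\alpha(s)(e^s-1)\le2s$. We have $\mathbb P(A=0)\ge4^{-\rho}\ge1/4$ and $\mathbb E(1-A)^2\le1$. Since $0\le e^y-1-y\le y^2$ for $y\le1$, and $e^s-1-s\ge s^2/2$, it follows that
$$s^2/8\le g(s)\le\varepsilon s+s^2 .$$
Hence $\varphi_0(s)\le16\varepsilon/s$, and taking $s=1/x$ proves (3).

For $\varepsilon\le s\le1/b$, Jensen's inequality gives $\mathbb Ee^{-sW}\ge\frac{\varepsilon}{4s}e^{-s\Pi}\ge\frac{\varepsilon}{4es}$. Integrate over $s$ and use $\int_0^{1/b}e^{-sW}ds\le\min\{1/b,1/W\}$ to get (4). If $\varepsilon b\ge1$, then (4) is trivial. ∎

### 7.2 Proof for SEMA

Let $\xi_m(t)=Q_m(t)-q_m(t)$, except that $\xi_m=0$ while a flush of $m$ is in progress. Let $J(t)$ indicate that a flush opens in slot $t$. In that case, put $Z(t)=|\xi_i(t)|/a_i$, where $i$ is the owner.

**Lemma 5.** *We have $\sum_{t<T}\mathbb E[Z(t)^2J(t)]\le\Gamma T$. Moreover, let $\tau$ be a stopping time and $z>0$. Given $\mathcal F_\tau$, the expected number of flushes that open in $[\tau,\tau+n)$ with $Z\ge z$ is at most $M+\Gamma n/z^2$.*

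*Proof.* Let $G=\sum_m\xi_m^2/a_m^2$, so that $G(0)=0$. Its changes are as follows.

- A departure in step (a) leaves $\xi_i$ unchanged if $q_i\ge1$. If $q_i<1$, then $Q_i=1$ and $\xi_i$ becomes $0$.
- Opening a flush decreases $G$ by $Z^2$. Continuing or closing it leaves $\xi_i=0$.
- The arrivals and step (c) add $A_m-\lambda_m$ to the error of each agent that is not flushing. This raises $G$ by at most $\sum_m\lambda_m/a_m^2=\Gamma$ in conditional expectation.

Since $G\ge0$, the first claim follows.

For the second, restrict $G$ to the agents that have already opened a flush since $\tau$. Each enters the sum with error zero. So, excluding each agent's first flush, the conditional expectation of $\sum Z^2$ over the interval is at most $\Gamma n$. ∎

**Lemma 6.** *For every $t$,*
$$\mathbb E[W(t)J(t)]\le7\,\mathbb E[Z(t)J(t)],\qquad \mathbb E\big[W(t)J(t)\mathbf 1\{W(t)>14Z(t)\}\big]\le2\,\mathbb EJ(t).$$
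*Moreover, $\sum_{t<T}\mathbb E[W(t)U(t)]\le\sum_{t<T}\mathbb E[(2W(t)+1)J(t)]$.*

*Proof.* Suppose that $i$ opens a flush in slot $t$. Then either $Q_i=0$, or $Q_i\ge2$ and $Q_i>3q_i-2$. In the second case $2Q_i>3q_i$. In both cases $|\xi_i|\ge q_i/2$. The choice of owner therefore gives
$$\sum_mq_m\le q_i/a_i\le2Z .$$

In each slot, expose all earlier arrivals of that slot's owner. The exposed variables determine the feedback and the next owner. So, conditionally on everything exposed through slot $t$, the unexposed arrivals keep their product law, while $J(t)$ and $Z(t)$ are determined.

For $m\ne i$, let $\tau_m$ be the last slot owned by $m$, or $0$ if there is none. Just before the arrivals and step (c) of that slot, $Q_m\le3q_m$. This follows from the rule in step (a), or else both quantities are zero. Hence
$$Q_m(t)\le3q_m(t)+X_m,\qquad X_m=\sum_{s=\tau_m}^{t-1}(A_m(s)-\lambda_m).$$
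The sum $X=\sum_{m\ne i}X_m$ has conditional mean zero and conditional variance at most $\sum_mq_m\le2Z$. Since $Q_i\le q_i+Z$, we obtain
$$W\le7Z+X .$$
This proves the first inequality. If $W>14Z$, then $X>7Z$, so $W\le2X\le2X^2/(7Z)$. This proves the second. The case $Z=0$ occurs only at $t=0$, when $W=0$.

Every wasted slot opens or closes a flush, and every slot strictly inside a flush delivers a packet. So $W$ is a nonnegative supermartingale from slot $t+1$ until the flush closes. Given $\mathcal F_t$, its expected value in the closing slot is at most $W(t)+1$. This proves the last claim. ∎

**Proof of Theorem 1(i).** Lemmas 5 and 6 and Cauchy–Schwarz give
$$\langle WU\rangle\le14\sqrt{\Gamma\langle J\rangle}+\langle J\rangle<\infty .$$
By Lemma 4, $B<\infty$ and $\langle U\rangle=\varepsilon$. Each completed flush wastes two slots, so $\langle J\rangle\le\varepsilon/2$. Using $\Gamma\ge\varepsilon$,
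$$B-B_0\le14\sqrt{\Gamma/(2\varepsilon)}+\tfrac12\le11\sqrt{\Gamma/\varepsilon}.\qquad∎$$

**Proof of Theorem 1(ii).** If $M^2\varepsilon\ge1$, the claim follows from (i). So assume $M^2\varepsilon<1$. By Lemmas 4(a) and 6, it suffices to show
$$\langle WJ\rangle\le CM^2\varepsilon\Big(1+\log\frac1{M^2\varepsilon}\Big).$$
Three kinds of openings are easily bounded.

- Those with $W>14Z$ contribute at most $\varepsilon$, by Lemma 6.
- Those with $W<M^2$ contribute at most $M^2\varepsilon$.
- Those with $1/\varepsilon\le W\le14Z$ have $W\le196\varepsilon Z^2$. They contribute at most $196\varepsilon\Gamma$, by Lemma 5.

Every other opening has $w\le W<2w$ and $Z\ge w/14$, for some $w=2^kM^2\le1/\varepsilon$. We show that each such $w$ contributes at most $CM^2\varepsilon$.

Consider a window $[t,t+w^2)$, and let $\tau$ be its first slot with $W<2w$, if one exists. By Lemma 5, the expected number of these openings in the window is at most $(M+196\Gamma)\,\mathbb P(\tau\text{ exists})$.

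Since $\varepsilon w^2\le w$, equation (1) gives, within the window,
$$W(s)\ge W(t)-w+\sum_{u=t}^{s-1}(A(u)-\rho).$$
Kolmogorov's inequality then yields $\mathbb P(\tau\text{ exists}\mid\mathcal F_t)\le\min\{1,36w^2/W(t)^2\}$. By (3), which holds in every limit law,
$$\big\langle\min\{1,36w^2/W^2\}\big\rangle\le\sum_{j\ge0}4^{1-j}\big\langle\mathbf 1\{W\le6w2^j\}\big\rangle\le C\varepsilon w .$$
Now average over $t$. All but finitely many slots lie in $w^2$ windows, so these openings occur at rate at most $CM^2\varepsilon/w$. Each has $W<2w$, which gives the required bound. ∎

### 7.3 Proof for the lower bound

Fix any protocol. We may assume $B<\infty$. Fix a starting slot $t_0$ and condition on $\mathcal F_{t_0}$.

In each slot $t\ge t_0$, an observer asks agents $1,2,\dots$ in order whether they transmit, and stops after the second positive answer. If exactly one agent transmits, the observer also asks whether it has a packet. The *transcript* of answers determines all feedback, departures and wasted slots.

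Each answer is a function of the earlier answers and the respondent's own arrivals. The arrival sequences consistent with a given transcript therefore form a product set. Hence they remain independent across agents given the transcript.

Let $p_m$ be the probability that $m$ transmits in slot $t$, given the transcript before $t$. The observer's *guess* is that $m$ transmits if and only if $p_m>1/2$. Agent $m$ causes a *surprise*, written $\sigma_m(t)=1$, if it is asked and contradicts the guess, or if it transmits alone without a packet.

**Lemma 7.** *(a) Given $\mathcal F_{t_0}$ and the transcript before $t$, the expectation of $\sum_m\sigma_m(t)$ is at most six times that of $U(t)$. This holds for any arrival law under which the agents are independent.*

*(b) For $t\ge t_0$, $n\ge1$ and $z\ge0$,*
$$\mathbb P\big(\sigma_m=0\text{ on }[t,t+n),\ Q_m(t+n)\le z\ \big|\ \mathcal F_t\big)\le\frac{z+1}{\sqrt{n\lambda_m}} .$$

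*Proof.* (a) Let $r_m=\min\{p_m,1-p_m\}$ and $R=\sum_mr_m$. Whether $m$ is asked depends only on the agents before it. So the expected number of contradicted guesses is $\sum_m\mathbb P(m\text{ is asked})\,r_m$.

This sum is at most $R$. It is also at most $2$, because $r_m\le p_m$ and at most two transmitters are asked.

The slot is wasted whenever the number of transmitters is even. That event has probability
$$\frac{1+\prod_m(1-2p_m)}2\ge\frac{1-e^{-2R}}2\ge\frac{\min\{R,2\}}5 .$$
A lone transmission without a packet adds at most $U(t)$ further surprises.

(b) Also fix the arrivals of all other agents. By induction on the answers, any two arrival sequences of $m$ that cause no surprise by $m$ in the window produce the same transcript there. They therefore give $m$ the same number of departures.

The event in (b) thus confines a $\mathrm{Binomial}(n,\lambda_m)$ variable to at most $z+1$ values. This variable has variance $V\ge n\lambda_m/2$. By Fourier inversion, each value has probability at most
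$$\frac1{2\pi}\int_{-\pi}^{\pi}e^{-V(1-\cos u)}\,du\le\sqrt{\frac{\pi}{8V}}\le\frac1{\sqrt{n\lambda_m}} .\qquad∎$$

**Proof of Theorem 2(i).** Lemma 4(b) gives $B\ge B_0$. For the other bound, take $t_0=0$. Pass to a sequence of horizons along which the time averages of $\mathbb EQ_m$ and $\mathbb E\sigma_m$ converge, to $x_m>0$ and $s_m$ respectively. Then
$$\sum_mx_m\le B,\qquad\sum_ms_m\le6\varepsilon .$$

Put $y_m=4x_m+1$ and $n_m=\lceil16y_m^2/\lambda_m\rceil\le17y_m^2/\lambda_m$. The time-averaged probability that $Q_m>4x_m$ is at most $1/4$. By Lemma 7(b), a window of length $n_m$ therefore contains a surprise by $m$ with time-averaged probability at least $1/2$.

Hence $n_ms_m\ge1/2$, and so $\sum_m\lambda_m/y_m^2\le204\varepsilon$. Hölder's inequality gives
$$\Gamma\le\Big(\sum_m\frac{\lambda_m}{y_m^2}\Big)\Big(\sum_my_m\Big)^2\le204\,\varepsilon\,(4B+M)^2 .$$
Rearranging proves the claim. ∎

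For part (ii), we must show that waste occurs at every scale of the backlog.

**Lemma 8.** *Let all rates equal $\lambda=\rho/M$. There is an absolute constant $w_0$ with the following property. If $\max\{M,w_0\}\le w\le8/\varepsilon$, there is an integer $n\le Cw^2/M$ such that, on the event $w\le W(t)<2w$,*
$$\mathbb E\Big[\sum_{s=t}^{t+n-1}U(s)\,\mathbf 1\{w/2\le W(s)\le4w\}\ \Big|\ \mathcal F_t\Big]\ge cM .$$

*Proof.* Take $t_0=t$ and condition on $\mathcal F_t$. Let $N$ be the number of wasted slots in the window. Let $\mathcal E$ be the event that
$$\Big|\sum_{u=t}^{s-1}(A(u)-1)\Big|\le w/2\qquad\text{for all }t\le s\le t+n .$$
Both choices of $n$ below satisfy $\varepsilon n\le w/4$. Kolmogorov's inequality then gives $\mathbb P(\mathcal E^c)\le16n/w^2$. On $\mathcal E$, the first $\min\{N,M\}$ wasted slots all have $w/2\le W\le4w$.

Put $\kappa=2\cdot10^4$ and $M_0=1280\kappa$.

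*Case $M\ge M_0$.* Take $n=\lceil\kappa w^2/M\rceil$, so that $\mathbb P(\mathcal E^c)\le1/40$. Let $y=\mathbb E\min\{N,M\}/M$.

Let $S$ count the surprises in those slots of the window that are preceded by fewer than $M$ wasted slots of the window. Lemma 7(a) gives $\mathbb ES\le6My$.

On $\mathcal E\cap\{N<M\}$, the variable $S$ counts every surprise in the window, and $W(t+n)\le4w$. At least $M/2$ agents then have $Q_m(t+n)\le8w/M$. By Lemma 7(b), a given agent achieves this without a surprise with probability at most $9/\sqrt{\kappa/2}<1/8$. Since $\mathbb P(N\ge M)\le y$,
$$6y\ge\tfrac12\big(1-\tfrac1{40}-y\big)-\tfrac18 .$$
So $y\ge1/20$. The expectation in the lemma is at least $My-M\,\mathbb P(\mathcal E^c)\ge M/40$.

*Case $2\le M<M_0$.* It suffices to prove $\mathbb P(N\ge1,\mathcal E)\ge c$. Take $n=\lceil w^2/2000\rceil$ and $h=10w/n$.

For $\theta\in[-1,1]$, let $\mathbb P_\theta$ give agents 1 and 2 the rates $\lambda+\theta h$ and $\lambda-\theta h$ during the window. The protocol is unchanged. For $w_0$ large enough, these rates lie in $(0,1)$ and $n\le w^2/1600$. The total rate is still $\rho$, so $\mathbb P_\theta(\mathcal E^c)\le1/100$.

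Suppose that $\mathbb P_\theta(N\ge1)\le1/20$ for every $\theta$. Define guesses under $\mathbb P_\theta$, and apply Lemma 7(a) through the first wasted slot. With probability at least $13/20$, there is neither waste nor surprise. On that event the transcript is fixed, so agent 1 has a fixed number $d(\theta)$ of departures.

The law of agent 1's number of departures is continuous in $\theta$, and at most one value can have probability above $1/2$. Hence $d(\theta)$ is locally constant, and so equals one value $d$ on $[-1,1]$.

If $\mathcal E$ also holds, then $Q_1(t)$ and $Q_1(t+n)$ both lie in $[0,5w/2]$. The number of arrivals to agent 1 is then within $5w/2$ of $d$. By Chebyshev's inequality, it is within $w$ of $n\lambda+10\theta w$ with probability at least $0.99$. These events intersect, so
$$|n\lambda+10\theta w-d|\le7w/2 .$$
This cannot hold for both $\theta=1$ and $\theta=-1$.

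Therefore some $\theta$ has $\mathbb P_\theta(N\ge1,\mathcal E)\ge1/25$. The likelihood ratio $L=d\mathbb P_\theta/d\mathbb P$ satisfies
$$\mathbb EL^2=\Big(1+\frac{\theta^2h^2}{\lambda(1-\lambda)}\Big)^{2n}\le e^{8M_0nh^2}\le C .$$
Cauchy–Schwarz gives $\mathbb P(N\ge1,\mathcal E)\ge1/(625C)$. ∎

**Proof of Theorem 2(ii).** Note that $M^2\log(1+1/(M\sqrt\varepsilon))\le M/\sqrt\varepsilon$.

If $M\sqrt\varepsilon\ge100$ and $\varepsilon_0$ is small, part (i) gives
$$B-B_0\ge\frac{M\sqrt\rho}{60\sqrt\varepsilon}-\frac M4-\frac1{2\varepsilon}\ge\frac{M}{100\sqrt\varepsilon}.$$

Now let $M\sqrt\varepsilon<100$, and fix a limit law. By Lemma 4(b), it suffices to bound $\Pi$ from below. If $\Pi\ge1/\varepsilon$, we are done. So assume $\Pi<1/\varepsilon$, which gives $\mathbb EW\le2/\varepsilon$.

Put $w_1=\max\{M,w_0\}$. Averaging Lemma 8 over time shows that, for $w_1\le w\le8/\varepsilon$,
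$$\mathbb E[WU;\ w/2\le W\le4w]\ge\frac{cM^2}{w}\,\mathbb P(w\le W<2w).$$
Sum over powers of two. Each value of $W$ is counted at most four times on the left, so
$$\varepsilon\Pi\ge cM^2I,\qquad I:=\mathbb E[1/W;\ 2w_1\le W\le8/\varepsilon].\tag{5}$$

We bound $I$ in two ways. First, Markov's inequality gives $\mathbb P(W>8/\varepsilon)\le1/4$. For small $\varepsilon_0$, inequality (3) gives $\mathbb P(W\le2w_1)\le1/4$. Hence $I\ge\varepsilon/16$.

Second, put $b=\Pi+2w_1$. By (3) and (4),
$$I\ge\mathbb E\min\{1/b,1/W\}-\frac{\mathbb P(W\le b)}b-\frac\varepsilon8\ge\frac\varepsilon{4e}\log\frac1{\varepsilon b}-45\varepsilon .$$

Combining both bounds with (5) yields
$$\Pi\ge cM^2\Big(1+\log^+\frac1{\varepsilon b}\Big).$$
In particular $y:=\Pi/M^2\ge c$, and therefore $b\le C\Pi=CM^2y$. Substituting this back gives
$$\log\frac1{\varepsilon M^2}\le Cy+\log(Cy)\le C'y .$$
Together with $y\ge c$, this shows $y\ge c\log(1+1/(M\sqrt\varepsilon))$. ∎

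### 7.4 Proof for the extended algorithm

**Proof of Theorem 3.** In this proof only, $O(\cdot)$ and $o(\cdot)$ may depend on $\lambda$.

Call an estimate from epoch $k$ *accurate* if
$$\max\{\lambda_m/2,\ \lambda_m-2\cdot2^{-k/3}\}\le\hat\lambda_m\le\lambda_m .$$
Call an epoch *good* if every estimate computed in it is accurate. We bound three contributions to $\sum_{t<T}\mathbb E[WU]$.

*Bad epochs.* Apply Hoeffding's inequality with a union bound over $m$ and $\tau\in[2^k,2^{k+1})$. For large $k$, epoch $k$ is bad with probability at most $M2^{k+1}\exp(-2\cdot2^{k/3})$. Since $W(t)\le Mt$, all bad epochs together contribute $O(1)$.

*Censuses.* These waste at most $M(1+\log_2T)$ slots before $T$. Since $W$ falls by at most one per slot,
$$\max_{t<T}W(t)^2\le W(T)^2+2\sum_{t<T}W(t).$$
So $\mathbb E\max_{t<T}W(t)\le\sqrt{2Y_T}$, and censuses contribute $O(\sqrt{Y_T}\log T)$.

*Flushes in good epochs.* Let $J$ count only these openings, and put $Z=|Q_i-q_i|/\hat a_i$. Whether an epoch is good is determined by the arrivals exposed in its census.

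The proof of Lemma 6 applies to these flushes. Since $\lambda_m\le2\hat\lambda_m$, we still have $Q_m(t)\le3q_m(t)+X_m$. The variance of $X$ is now at most $4Z$, which the constant $2$ in that lemma allows. An interrupted flush has no closing slot to pay for.

To adapt Lemma 5, reset every $\xi_m$ to zero at the start of an epoch. Keep it at zero until $m$ completes its census turn with an accurate estimate. After that, define it as before. Since $0\le\lambda_m-\hat\lambda_m\le2\cdot2^{-k/3}$ and $\xi_m\le Q_m$, one arrival step raises $\xi_m^2$ in conditional expectation by at most
$$\lambda_m+4\cdot2^{-2k/3}+4\cdot2^{-k/3}\,W(t).$$
In a good epoch, $a_m^2/\hat a_m^2\le1+\delta_k$ for a deterministic sequence $\delta_k\to0$. Use the potential $(1+\delta_k)\sum_m\xi_m^2/a_m^2$ in epoch $k$. Each counted opening decreases it by at least $Z^2$. Both claims of Lemma 5 follow, with the per-slot increase $\Gamma$ replaced by
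$$\Gamma+\eta_t(1+W(t)),$$
where $\eta_t\to0$ is deterministic.

*Conclusion.* Insert the three contributions into (2) and use Cauchy–Schwarz. This gives $Y_T\le O(T)+O(\sqrt{TY_T})$, so $Y_T=O(T)$.

Bad epochs and censuses therefore contribute $o(T)$. Also $\sum_{t<T}\eta_t\,\mathbb E[1+W(t)]=o(T)$. The proof of Theorem 1 uses only finitely many window lengths, so these additional terms vanish from every time average in it. Both of its bounds follow. ∎
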